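\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=1.2in]{geometry}
\usepackage{dsfont}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{\textbf{Assumption}}

\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Shortest confidence intervals for quantiles of heterogeneous data without known groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heterogeneity lowers the variance of a sample quantile. Einmahl and He used this to shorten confidence intervals for data that come in known groups of identically distributed observations. We determine how much of the reduction can be used when the groups are unknown or do not exist. One rank-based interval is asymptotically valid for all independent continuous data and attains, for every pattern of heterogeneity, the smallest asymptotic length that a valid interval can guarantee. We bound the variance that is lost by explicit functions of an entropy rate, and show that these bounds are sharp for the median. Unknown groups of zero entropy cost nothing, whereas one bit of uncertainty per pair can cost the entire reduction.
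\end{abstract}

\section{Introduction}

Two order statistics give a confidence interval for a quantile without any model for the shape of the distribution. The classical interval remains asymptotically valid for an array of independent observations with different continuous distributions,
\[
X_i\sim F_{n,i},\qquad i=1,\ldots,n .
\]
Its target is then $q_n=\bar Q_n(\tau)$, where $\tau\in(0,1)$ is fixed and $\bar Q_n$ is the left-continuous inverse of $\bar F_n=n^{-1}\sum_iF_{n,i}$. The interval may be far too long, however. It uses the variance $\tau(1-\tau)$, while the empirical distribution function $\widehat F$ satisfies
\[
V_n:=n\var\widehat F(q_n)=n^{-1}\sum_{i=1}^nF_{n,i}(q_n)\{1-F_{n,i}(q_n)\}\le\tau(1-\tau).
\]
See \citet[Chapter~25]{SW}, and \citet{H} and \citet{MT} for finite-sample results on the count $n\widehat F(q_n)$.

\citet{EH} obtained intervals of the right length when the sample is divided into known groups, each with at least two identically distributed members. Without such labels, something must be lost: if the $F_{n,i}$ are themselves an i.i.d.\ sample, then so are the data. On the other hand, trends, seasons, regimes and unlabelled groups all leave traces in the order of the observations. This leaves open how much of the variance reduction is available in general, and whether one has to know what kind of trace to look for.

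Existing methods address special structures or special estimators. Successive differences \citep{Ri} remove slowly varying heterogeneity, and \citet{Yap} optimizes conservative quadratic variance estimators under heterogeneous means. Maximizing a variance over all models compatible with the observable law is the approach of \citet{AGL} to randomized experiments. \citet{GSW} consider the set of noisy channels compatible with a given output process. That signals of zero entropy can be separated from independent noise goes back to \citet{Fu}; see also \citet{MN}. These results do not give the shortest valid interval or the price of unknown groups.

We find both. To describe an arbitrary array, let $\mathcal M$ be the space of distributions on $[0,1]$ with the weak topology. A \emph{pattern} is the law $\Lambda$ of a stationary $\mathcal M$-valued sequence $(G_i)_{i\in\Z}$ whose mean $EG_0$ is uniform. Let $G_{n,i}$ be the distribution of $\bar F_n(X_i)$, read indices modulo $n$, and let $J$ be uniform on $\{1,\ldots,n\}$. The law $\Lambda_n$ of $(G_{n,J+i})_{i\in\Z}$ is a pattern. It describes the array as seen from a randomly chosen observation.

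\begin{assumption}\label{ass}
The array has a pattern $\Lambda$, that is, $\Lambda_n\to\Lambda$ weakly.
\end{assumption}

\noindent
This excludes no form of heterogeneity. Since $\mathcal M^{\Z}$ is compact, every subsequence of every array has a further subsequence along which the assumption holds. The array itself is deterministic and need not be stationary.

Section~\ref{main} identifies the variance $V^*(\Lambda)$ that determines the shortest valid interval, constructs one interval that attains it for all $\Lambda$, and bounds the difference between $V^*(\Lambda)$ and $\lim V_n$ sharply in terms of entropy. Section~\ref{ex} computes $V^*$ in examples, and Section~\ref{pro} contains the proofs.

\section{Main Results}\label{main}

Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$. A sequence of possibly randomized intervals $I_n$ is \emph{valid} if
\[
\liminf_{n\to\infty}P(q_n\in I_n)\ge1-\alpha\qquad\text{for every array.}
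\]
We measure length on the probability scale, so that no density is needed:
\[
L(I_n)=n^{-1/2}\,\#\{i:X_i\in I_n\}.
\]
The classical interval has $L\to2z\{\tau(1-\tau)\}^{1/2}$. The interval based on the true variance has $L=2zV_n^{1/2}+o(1)$.

Given $(G_i)\sim\Lambda$, draw $U_i\sim G_i$ independently. We call the unconditional law of $(U_i)_{i\in\Z}$ the \emph{output} of $\Lambda$. Write
\[
Y_i=\one\{U_i\le\tau\},\qquad p_i=G_i([0,\tau]),\qquad V(\Lambda)=E\{p_0(1-p_0)\}.
\]
Under Assumption~\ref{ass}, $V_n\to V(\Lambda)$. Different patterns can have the same output, and we define
\begin{equation}\label{vstar}
V^*(\Lambda)=\max\{V(\Lambda'):\ \Lambda'\text{ is a pattern with the same output as }\Lambda\}.
\end{equation}
The maximum is attained (Lemma~\ref{cont}), and $V\le V^*\le\tau(1-\tau)$. The last inequality is strict whenever $(Y_i)$ is not i.i.d., because $V(\Lambda')=\tau(1-\tau)$ forces $p_i'\equiv\tau$.

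Our estimator is the largest variance of a mixture of independent models that fits the local behaviour of the ranks. Take integers $k=k_n\to\infty$ with $k=O((\log n)^{1/3})$. Divide each of $[0,\tau]$ and $(\tau,1]$ into $k$ intervals of equal length, numbered from left to right, and let $a(u)\in\{1,\ldots,2k\}$ be the number of the cell containing $u$. Put $\widehat a_i=a(\widehat F(X_i))$, and let $\widehat\nu$ be the empirical distribution of the $n$ words $(\widehat a_{i+1},\ldots,\widehat a_{i+k})$.

Let $\mathcal R$ consist of the product laws $R=R_1\otimes\cdots\otimes R_k$ on $\{1,\ldots,2k\}^k$ whose marginal probabilities are multiples of $k^{-4}$. With $r_j=R_j(\{1,\ldots,k\})$, put $v(R)=k^{-1}\sum_jr_j(1-r_j)$, and define
\begin{equation}\label{vhat}
\widehat V=\frac1k+\max\biggl\{\sum_{R\in\mathcal R}\pi_Rv(R):\
\Bigl\|\sum_{R\in\mathcal R}\pi_RR-\widehat\nu\Bigr\|_1\le\frac1k\biggr\},
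\end{equation}
where $\pi$ ranges over probability vectors. This is a linear program of size $n^{o(1)}$. It is feasible because $\mathcal R$ contains the point masses.

\begin{proposition}\label{est}
For every array, $P\{\widehat V\ge V_n+1/(2k)\}\to1$. Under Assumption~\ref{ass}, also $\widehat V\le V^*(\Lambda)+o_P(1)$.
\end{proposition}

As in \citet{Wo} and \citet{EH}, we invert the empirical distribution function. With $\widehat Q$ the empirical quantile function, let
\[
\widehat I_n=\bigl[\widehat Q(\tau-\widehat c),\ \widehat Q(\tau+\widehat c)\bigr],\qquad
\widehat c=z(\widehat V/n)^{1/2}.
\]

\begin{theorem}\label{upper}
The intervals $\widehat I_n$ are valid. Under Assumption~\ref{ass},
\[
L(\widehat I_n)\le2zV^*(\Lambda)^{1/2}+o_P(1).
\]
If $V^*(\Lambda)=V(\Lambda)>0$, then $P(q_n\in\widehat I_n)\to1-\alpha$.
\end{theorem}

The constant cannot be improved at any pattern. This holds even for intervals that are designed for that one pattern and use the data in an arbitrary way.

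\begin{theorem}\label{lower}
Let $\Lambda$ be a pattern, let $I_n$ be valid, and let $0<\ell<2zV^*(\Lambda)^{1/2}$.
\begin{enumerate}
\item[(i)] There is an array with pattern $\Lambda$ for which $\liminf_nP\{L(I_n)>\ell\}>0$.
\item[(ii)] Suppose that $\Lambda$ is ergodic and that $G_0$ has a density almost surely. Then, for $\Lambda$-almost every sequence $(G_i)$, the array $F_{n,i}=G_i$ has pattern $\Lambda$ and $\limsup_nP\{L(I_n)>\ell\}>0$.
\end{enumerate}
\end{theorem}

In particular, a valid interval can achieve the full variance reduction on all arrays with pattern $\Lambda$ if and only if $V^*(\Lambda)=V(\Lambda)$, and in that case $\widehat I_n$ achieves it. Optimality here concerns bounds on the length that hold with probability tending to one. Expected length at one prespecified model is a different criterion \citep{Pr}.

We next determine how large the loss $V^*-V$ can be. The \emph{entropy rate} of a stationary sequence $(Z_i)$ is the supremum of $\lim_nn^{-1}H(\varphi(Z_1),\ldots,\varphi(Z_n))$ over measurable $\varphi$ with finitely many values, where $H$ is Shannon entropy in nats.

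We say that $\Lambda$ has \emph{hidden groups of entropy at most $h$} if there are nonzero integers $(Z_i)$, jointly stationary with $(G_i)$ and of entropy rate at most $h$, such that $\sigma(i)=i+Z_i$ is a permutation of $\Z$ and $G_{\sigma(i)}=G_i$ for all $i$. The orbits of $\sigma$ are the groups. This is the assumption of \citet{EH} with the labels withheld, and $h$ measures the missing information per observation. The distributions assigned to the groups are unrestricted.

Let $d(x\|y)$ be the Kullback--Leibler divergence between Bernoulli laws, and define $\eta(h)\in[0,1/2]$ by
\[
d\bigl(\tfrac12+\eta(h)\,\big\|\,\tfrac12\bigr)=\min(h,\log2).
\]

\begin{theorem}\label{entropy}
Let $\Lambda$ be a pattern and $\tau\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\Lambda$ has hidden groups of entropy at most $h$, then $V^*(\Lambda)-V(\Lambda)\le\eta(2h)/2$.
\item[(b)] If $(p_i)$ has entropy rate at most $h$, then $V^*(\Lambda)-V(\Lambda)\le\eta(h)^2$.
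\end{enumerate}
For $\tau=1/2$ and every $h\ge0$, each bound equals the supremum of $V^*-V$ over the patterns concerned. In (a), groups of size two suffice. In (b), it suffices to take patterns $G_i=g(S^i\omega)$ with measurable $g$, where $S$ is any given ergodic automorphism of a standard probability space with Kolmogorov--Sinai entropy $h$.
\end{theorem}

As $h\to0$, the two bounds behave like $h^{1/2}/2$ and $h/2$. At $h=0$ nothing is lost, so $\widehat I_n$ is asymptotically correct provided that $V(\Lambda)>0$. This covers slow trends and $o(n)$ change points, for which $G_i\equiv G_0$, as well as periodic and quasi-periodic heterogeneity with unknown periods, and groups interleaved in an unknown periodic way. At $h=\frac12\log2$, which is one bit per pair, the bound in (a) reaches $1/4$, the whole variance for the median.

Known groups are also covered. Cut them into pairs and triples and list the pairs first; every limiting pattern then has hidden groups of zero entropy. Thus $\widehat I_n$ has the same asymptotic length as the interval of \citet{EH} when $V_n$ is bounded away from zero. All our results are first-order on the scale $n^{-1/2}$, and we do not claim ratio consistency when $V_n\to0$.

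Because $k$ grows slowly, \eqref{vhat} mainly shows what is attainable. A simpler estimator is sometimes optimal too. Let $\widehat Y_i=\one\{\widehat F(X_i)\le\tau\}$ and put
\[
\widehat V_0=\frac1k+\lambda_{\min}(\widehat\Gamma),\qquad
\widehat\Gamma_{jl}=\frac1n\sum_{i=1}^n(\widehat Y_{i+j}-\tau)(\widehat Y_{i+l}-\tau),\quad1\le j,l\le k .
\]
The use of a smallest eigenvalue as a noise variance is due to \citet{Pi}. Define
\[
s(\Lambda)=\inf_m\lambda_{\min}\{\cov(p_1,\ldots,p_m)\}.
\]
If $(p_i)$ has a continuous spectral density, scaled to have average $\var p_0$, then $s(\Lambda)$ is its minimum.

\begin{proposition}\label{spec}
For every pattern, $V^*(\Lambda)\le V(\Lambda)+s(\Lambda)$. Proposition~\ref{est} and Theorem~\ref{upper} hold for $\widehat V_0$ with $V+s$ in place of $V^*$.
\end{proposition}

\section{Examples}\label{ex}

We compute $V^*$ for three kinds of heterogeneity in which no labels are available.

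\begin{enumerate}
\item[I] \emph{Hidden twins.} Suppose that the observations form unknown identically distributed pairs, whose members lie at an odd distance bounded by a constant. Then $\sum_{i\le m}(-1)^ip_i$ is bounded, so $s=0$ and $V^*=V$. Nothing is lost, although the pairing may have positive entropy.

\item[II] \emph{Groups of geometric size.} Let $(\omega_i)$ be a stationary symmetric Markov chain on $\{-1,1\}$ with $E\omega_0\omega_1=\rho\in[0,1)$. Let $G_i$ be $G_+$ or $G_-$ according to the sign of $\omega_i$, where $(G_++G_-)/2$ is uniform. The runs have mean size $\bar m=2/(1-\rho)$, and
\begin{equation}\label{markov}
V^*=V+s=V+\frac{\tau(1-\tau)-V}{\bar m-1}.
\end{equation}
Thus exactly the fraction $1/(\bar m-1)$ of the reduction is lost, and $\widehat V_0$ is optimal. For the median with $V=0.05$, the optimal length relative to the classical interval is $1$, $0.77$, $0.63$ and $0.53$ for $\bar m=2,3,5$ and $11$. It is $0.45$ when the regimes are known.

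\item[III] \emph{No groups and no autocorrelation.} Let $F_{n,i}$ have density $1+\cos(2\pi\gamma i^2)g$ on $[0,1]$, where $\gamma$ is irrational, $|g|\le1$, $\int_0^1g=0$ and $\int_0^\tau g\ne0$. By Weyl's equidistribution theorem, the pattern is obtained on replacing $\gamma i^2$ by $\gamma i^2+\phi_1i+\phi_0$, with independent uniform phases $\phi_0,\phi_1$. The $p_i$ are uncorrelated, so $V+s=\tau(1-\tau)$ and differences at fixed lags detect no reduction. But $(p_i)$ is generated by a skew shift of the torus, which has zero entropy. Hence $V^*=V<\tau(1-\tau)$, and $\widehat I_n$ is asymptotically correct.
\end{enumerate}

\section{Proofs}\label{pro}

We start with three lemmas. In the first, the output and $V$ are defined as before for any stationary law on $\mathcal M^{\Z}$.

\begin{lemma}\label{cont}
If stationary laws $\Lambda_n'$ converge weakly to $\Lambda'$, then their outputs converge weakly to that of $\Lambda'$. If $\Lambda'$ is a pattern, then also $V(\Lambda_n')\to V(\Lambda')$. Consequently the maximum in \eqref{vstar} is attained, and $V_n\to V(\Lambda)$ under Assumption~\ref{ass}.
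\end{lemma}

\begin{proof}
For finitely many continuous functions $\varphi_i$, we have $E\prod_i\varphi_i(U_i)=E\prod_i\int\varphi_i\,dG_i$, and the last product is continuous in $(G_i)$. This proves the first claim. Under a pattern, $G_0(\{\tau\})=0$ almost surely, so $p_0$ is an almost surely continuous function of $G_0$. This proves the second. Finally, the patterns with a given output form a compact set, and $V_n=V(\Lambda_n)$.
\end{proof}

Put $a_i=a(\bar F_n(X_i))$, and let $\nu_n$ be the law of $(a_{J+1},\ldots,a_{J+k})$, with $J$ independent of the data.

\begin{lemma}\label{words}
For every array, $\|\widehat\nu-\nu_n\|_1=O_P(n^{-1/4})$.
\end{lemma}

\begin{proof}
Let $\widetilde\nu$ be defined like $\widehat\nu$, with $a_i$ in place of $\widehat a_i$. Then $E\widetilde\nu=\nu_n$. Words that do not overlap are independent, so each frequency has variance at most $k/n$, and
\[
E\|\widetilde\nu-\nu_n\|_1\le(2k)^k(k/n)^{1/2}=n^{-1/2+o(1)}.
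\]
For independent observations, $\sup_x|\widehat F(x)-\bar F_n(x)|=O_P(n^{-1/2})$ \citep[Chapter~25]{SW}. Hence, with probability tending to one, $\widehat a_i\ne a_i$ only when $\widehat F(X_i)$ lies within $n^{-1/3}$ of a cell boundary. The ranks are distinct, so there are $O(kn^{2/3})$ such indices. Each affects $k$ words, which gives $\|\widehat\nu-\widetilde\nu\|_1=O_P(k^2n^{-1/3})$.
\end{proof}

The third lemma uses the standard contiguity argument \citep[Chapters~6 and~7]{vdV}.

\begin{lemma}\label{lan}
Let $I_n$ be valid and $0<\ell<2zv^{1/2}$. There are $\varepsilon>0$ and $n_0$ such that $P\{L(I_n)>\ell\}\ge\varepsilon$ for all $n\ge n_0$ and all continuous $F_{n,1},\ldots,F_{n,n}$ with $V_n\ge v$.
\end{lemma}

\begin{proof}
Otherwise there is an array for which, along a subsequence, $V_n\to w\ge v$ and $P\{L(I_n)>\ell\}\to0$. We work along this subsequence. For fixed $t$, define the array
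\[
dF^t_{n,i}(x)\propto\exp\bigl(tn^{-1/2}\one\{x\le q_n\}\bigr)\,dF_{n,i}(x),
\]
with joint law $P^t$, average distribution $\bar F_n^t$ and target $q_n^t$. With $\Delta_n=n^{1/2}\{\widehat F(q_n)-\tau\}$, a Taylor expansion gives
\[
\log(dP^t/dP)=t\Delta_n-t^2V_n/2+O(n^{-1/2}).
\]
Since $\Delta_n\xrightarrow{d}\mathcal N(0,w)$ under $P$, the likelihood ratio has a limit in distribution with mean one. It is therefore uniformly integrable, and $P^t$ is contiguous to $P$.

We have $\bar F_n^t(q_n)=\tau+tV_nn^{-1/2}+O(n^{-1})$ and $\bar F_n^t(q_n^t)=\tau$. Also $d\bar F_n^t/d\bar F_n=1+O(n^{-1/2})$ uniformly. It follows that
\[
\bar F_n(q_n^t)=\tau-tV_nn^{-1/2}+O(n^{-1}).
\]
Choose $\delta$ with $\ell<\delta w<2zw^{1/2}$, fix $m\ge2$, and let $t_j=j\delta$ for $1\le j\le m$. Under $P$, the number of observations in each gap $(q_n^{t_{j+1}},q_n^{t_j}]$ has mean $\delta V_nn^{1/2}+O(1)$ and variance at most its mean.

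Let $B$ be the event that $L(I_n)\le\ell$ and that every gap contains more than $\ell n^{1/2}$ observations. Its probability tends to one under $P$, and hence under each $P^{t_j}$. The events $B\cap\{q_n^{t_j}\in I_n\}$ are disjoint. By validity and uniform integrability,
\begin{align*}
m(1-\alpha)\le\lim_nE\max_j\frac{dP^{t_j}}{dP}
&=\int\max_j\Phi'(x-t_jw^{1/2})\,dx\\
&=1+(m-1)\{2\Phi(\delta w^{1/2}/2)-1\}.
\end{align*}
Letting $m\to\infty$ gives $\delta w^{1/2}\ge2z$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{est}]
The law $\nu_n$ is the average of $n$ product laws, and the average of $v$ over these is $V_n$. Replace each marginal by a law whose probabilities are multiples of $k^{-4}$, changing each probability by at most $k^{-4}$. This changes each product by at most $2k^{-2}$ in $\|\cdot\|_1$, and its value of $v$ by at most $2k^{-3}$. By Lemma~\ref{words}, the rounded mixture is feasible in \eqref{vhat} with probability tending to one. Then $\widehat V\ge V_n+k^{-1}-2k^{-3}$, which proves the first claim.

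Let $b_n$ be the maximum in \eqref{vhat} when the constraint is replaced by $\|\sum\pi_RR-\nu_n\|_1\le2/k$. Then $P(\widehat V\le b_n+1/k)\to1$, so it suffices to show that $\limsup b_n\le V^*(\Lambda)$.

Draw $R$ from a maximizing $\pi$, and turn each $R_j$ into a distribution on $[0,1]$ by spreading its masses uniformly over the cells. Concatenate independent copies of this block of $k$ distributions, and shift the sequence by a uniform element of $\{1,\ldots,k\}$. The result has a stationary law $\Lambda_n'$ with $V(\Lambda_n')=b_n$.

Fix $m$. Under $\nu_n$, any $m$ consecutive coordinates have the law of $(a_{J+1},\ldots,a_{J+m})$. A window of length $m$ crosses a block boundary with probability at most $m/k$. Hence the law of $(a(U_1),\ldots,a(U_m))$ under $\Lambda_n'$ is within $(2m+2)/k$ of that of $(a_{J+1},\ldots,a_{J+m})$ in $\|\cdot\|_1$. The cells have length at most $1/k$, so the outputs of $\Lambda_n'$ have the same weak limit as those of $\Lambda_n$, namely the output of $\Lambda$. By Lemma~\ref{cont}, every subsequential limit $\Lambda'$ of $\Lambda_n'$ is a pattern with that output, and $b_n\to V(\Lambda')\le V^*(\Lambda)$ along the subsequence. Compactness completes the proof.
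\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
With $\Delta_n$ as above, almost surely,
\[
\{|\Delta_n|<z\widehat V^{1/2}\}\subset\{q_n\in\widehat I_n\}\subset\{|\Delta_n|\le z\widehat V^{1/2}+n^{-1/2}\}.
\]
Along a subsequence with $nV_n\to\infty$, Lindeberg's theorem gives $\Delta_n/V_n^{1/2}\xrightarrow{d}\mathcal N(0,1)$. Along one with $nV_n$ bounded, $\Delta_n=O_P(n^{-1/2})=o_P(k^{-1/2})$. In both cases, Proposition~\ref{est} shows that the coverage is at least $1-\alpha-o(1)$. This proves validity.

The length bound follows from $L(\widehat I_n)=2z\widehat V^{1/2}+O(n^{-1/2})$. If $V^*=V>0$, then $\widehat V\xrightarrow{p}V$, and the two inclusions give limiting coverage $1-\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $\Lambda'$ attain \eqref{vstar}. Choose $v<V^*(\Lambda)$ with $\ell<2zv^{1/2}$, and take $\varepsilon$ from Lemma~\ref{lan}.

Since $\Lambda'$ may involve atoms, we smooth the observations. Given a row of $n$ distributions in $\mathcal M$, draw independent $U_i$ from them and put $X_i=U_i+\delta_n\xi_i$. Here the $\xi_i$ are independent uniform variables and $0<\delta_n\to0$. If the cyclic shift by $J$ of these rows converges in law to a pattern, then the smoothed array has that pattern. Indeed, $\bar F_n$ then converges uniformly to the uniform distribution function, so $\bar F_n(X_i)-U_i\to0$ uniformly. Let $A_n$ be the event that $L(I_n)>\ell$ for the smoothed sample.

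(i) Form a random row by concatenating independent copies of $(G_1,\ldots,G_{\lfloor n^{1/2}\rfloor})$ and keeping the first $n$ entries. Form a second row from $\Lambda'$ in the same way. The two samples have the same unconditional law. By the weak law of large numbers, the conditional laws of the cyclic shifts of the rows converge in probability to $\Lambda$ and $\Lambda'$, respectively.

For the second row, therefore, $V_n\ge v$ with probability tending to one. Lemma~\ref{lan} gives $\liminf P(A_n)\ge\varepsilon$ for the common unconditional law. Hence, for large $n$, the conditional probability of $A_n$ given the first row exceeds $\varepsilon/2$ with probability at least $\varepsilon/3$. We can thus select realizations of the first row that have this property and whose cyclic shifts converge in law to $\Lambda$. After smoothing, they form the required array.

(ii) The output of $\Lambda$ is ergodic, being a factor of the product of an ergodic sequence and an i.i.d.\ sequence. Almost every ergodic component of $\Lambda'$ therefore has this same output. As $V$ is linear in the pattern, we may take $\Lambda'$ ergodic.

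Let $G'\sim\Lambda'$ generate $(U_i)$, and condition on $G'$ and $U_1,\ldots,U_r$, for fixed $r$. The observations are then independent. By the ergodic theorem, their smoothed array almost surely has pattern $\Lambda'$, so $V_n\to V^*(\Lambda)$. Lemma~\ref{lan} and Fatou's lemma yield
\begin{equation}\label{fatou}
\liminf_nE(\zeta\one_{A_n})\ge\varepsilon E\zeta
\end{equation}
for every bounded nonnegative function $\zeta$ of $U_1,\ldots,U_r$. By approximation in $L^1$, this extends to bounded nonnegative functions of $(U_i)_{i\ge1}$. It is a statement about the output, so it also holds when $G\sim\Lambda$ generates $(U_i)$.

Let $B$ be the event that $P(A_n\mid G)\to0$, and take $\zeta=P(B\mid U_1,U_2,\ldots)$. Then $E(\zeta\one_{A_n})=E\{\one_BP(A_n\mid G)\}\to0$, so $P(B)=0$ by \eqref{fatou}.

It remains to remove the smoothing. Since $G_0$ has a density, we can choose $\delta_n$ so small that smoothing changes $G_0$ by at most $n^{-3}$ in expected total variation. By the Borel--Cantelli lemma, the total variation distance between the smoothed and unsmoothed joint laws of the $n$ observations, given $G$, then tends to zero almost surely. The unsmoothed array has pattern $\Lambda$ by the ergodic theorem.
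\end{proof}

\begin{proof}[Proof of Theorem~\ref{entropy}: the bounds]
Write $V=V(\Lambda)$ and $V^*=V^*(\Lambda)$, and let $\Lambda'$ attain \eqref{vstar}. Fix integers $n$ and $K$. In case (a), put $T_i=Z_i\one\{|Z_i|\le K\}$. In case (b), let $T_i$ be $p_i$ rounded down to a multiple of $1/K$. In both cases $T=(T_1,\ldots,T_n)$ satisfies $\limsup_nH(T)/n\le h$.

The vector $Y=(Y_1,\ldots,Y_n)$ has the same law under both patterns. We can therefore define $T$, $Y$ and $p'=(p_1',\ldots,p_n')$ on one space, with $(T,Y)$ distributed as under $\Lambda$ and $(p',Y)$ as under $\Lambda'$. Let $\mu$ be the conditional law of $Y$ given $(p',T)$. Let $\beta$ be its conditional law given $p'$, which is the product of the Bernoulli$(p_i')$ laws. With $D$ denoting Kullback--Leibler divergence, $ED(\mu\|\beta)$ is the conditional mutual information of $Y$ and $T$ given $p'$. Hence
\begin{equation}\label{info}
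ED(\mu\|\beta)\le H(T).
\end{equation}
We also use Shearer's inequality for divergences; see \citet{GLSS}. If a list of sets $A$ covers each index at most $c$ times, then the marginals satisfy
\begin{equation}\label{shearer}
\sum_AD(\mu_A\|\beta_A)\le cD(\mu\|\beta).
\end{equation}
To see this, expand both sides by the chain rule. By convexity, the term for $i\in A$ can only increase when we condition on all earlier coordinates rather than on those in $A$.

(a) Let $\mathcal E$ be the set of $i\le n$ with $T_i\ne0$ and $1\le i+T_i\le n$. The pairs $\{i,\sigma(i)\}$, $i\in\mathcal E$, are determined by $T$ and cover each index at most twice. Put
\[
x=\frac1nE\sum_{i\in\mathcal E}\mu(Y_i\ne Y_{\sigma(i)}),\qquad
y=\frac1nE\sum_{i\in\mathcal E}\beta(Y_i\ne Y_{\sigma(i)}).
\]
Data processing, joint convexity of $d$, \eqref{shearer} and \eqref{info} give $d(x\|y)\le2H(T)/n$.

Under $\Lambda$ we have $p_{\sigma(i)}=p_i$, so $x\le2V$. On the other hand, for $i\ne j$,
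\[
\beta(Y_i\ne Y_j)=p_i'(1-p_i')+p_j'(1-p_j')+(p_i'-p_j')^2 .
\]
Since $\sigma$ is injective, it follows that
\[
y\ge2V^*-\frac{E(n-\#\mathcal E)}{2n}\ge y_0:=2V^*-\frac12P(|Z_0|>K)-\frac Kn .
\]
Suppose that $\delta=y_0-2V>0$. As $y_0\le1/2$, monotonicity of $d$ and Taylor's formula give
\[
d(x\|y)\ge d(y_0-\delta\|y_0)=\int_0^\delta\frac{(\delta-u)\,du}{(y_0-u)(1-y_0+u)}
\ge d\bigl(\tfrac12-\delta\,\big\|\,\tfrac12\bigr).
\]
Thus $y_0-2V\le\eta(2H(T)/n)$, which is trivially true also when $\delta\le0$. Let $n\to\infty$ and then $K\to\infty$.

(b) Define $\psi$ on $[0,1]$ by
\[
\psi(u^2)=d\Bigl(\frac{1+u}2\,\Big\|\,\frac12\Bigr)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}.
\]
It is increasing and convex with $\psi(0)=0$, and hence superadditive. Let $r_i=\mu(Y_i=1)$, so that $E(r_i\mid p')=p_i'$. Conditional Jensen's inequality and superadditivity yield
\[
E\{d(r_i\|p_i')\mid p'\}=E\{\psi((2r_i-1)^2)\mid p'\}-\psi((2p_i'-1)^2)\ge\psi\{4\var(r_i\mid p')\}.
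\]
Put $e=n^{-1}\sum_iE(r_i-p_i')^2$. By Jensen's inequality, \eqref{shearer} for singletons and \eqref{info}, we get $\psi(4e)\le H(T)/n$. Hence $e\le\eta(H(T)/n)^2$. Since $r_i=E(Y_i\mid p',T)$,
\[
V^*-e=\frac1n\sum_iE(Y_i-r_i)^2\le\frac1n\sum_iE(Y_i-T_i)^2\le V+K^{-2}.
\]
Again let $n\to\infty$ and then $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{entropy}: sharpness]
Let $\tau=1/2$. We may assume that $h>0$. For $x\in[-1,1]$, let $G^x$ have density $1+x$ on $[0,1/2]$ and $1-x$ on $(1/2,1]$. The sign $W=2Y-1$ of an observation from $G^x$ has mean $x$, and $\var Y=(1-x^2)/4$. Given its sign, the observation is uniform on one half of $[0,1]$. Patterns built from these distributions thus have the same output as soon as their signs have the same law.

Fix $\theta\in(0,1)$ such that $\theta^2/4$ is below the bound in question. Put $h_0=\psi(\theta^4)/2$ in case (a) and $h_0=\psi(\theta^2)$ in case (b), so that $h_0<h$. We construct patterns from blocks of even length $m$, with loss at least $\theta^2/4-o(1)$ as $m\to\infty$. Let $\lambda$ be the uniform law on $\{-1,1\}^m$.

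\emph{Step 1: a random block.} We define a random $c\in\{-1,1\}^m$ and a label $C$. Given these, let $W$ be the vector of signs from the block $(G^{\theta c_1},\ldots,G^{\theta c_m})$. Write $f_C$ for the $\lambda$-density of $W$ given $C$. We shall have
\begin{equation}\label{spectrum}
\|Ef_C-1\|_{L^1(\lambda)}\to0,\qquad m^{-1}\log f_C(W)\le h_0+o_P(1).
\end{equation}
In case (b), take $C=c\sim\lambda$. Then $f_C(w)=\prod_i(1+\theta c_iw_i)$ and $Ef_C=1$, and the law of large numbers gives \eqref{spectrum}.

In case (a), let $c$ be uniform among the vectors with an even number of plus signs. Let $C$ be a uniformly chosen perfect matching that joins only equal signs of $c$. Then $Ef_C(w)=1+\theta^m\prod_iw_i$. By permutation symmetry, the number of plus signs is independent of $C$, and all vectors compatible with $C$ that have $2j$ plus signs are equally likely given $C$. Each therefore has conditional probability
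\[
2^{1-m}\binom m{2j}\Big/\binom{m/2}j\le(m+2)2^{-m/2}.
\]
Here we used $\binom m{2j}\le e^{mb}$ and $\binom{m/2}j\ge e^{mb/2}/(m/2+1)$, where $b\le\log2$ is the binary entropy of $2j/m$. Comparison with independent fair signs for the pairs now gives
\[
f_C(w)\le(m+2)\prod_{\{i,l\}\in C}(1+\theta^2w_iw_l).
\]
Given $(c,C)$, the $m/2$ products $W_iW_l$ are independent with mean $\theta^2$. This proves \eqref{spectrum}.

\emph{Step 2: reducing the number of labels.} We use the soft covering argument of \citet{Wy} and \citet{HV}. Choose $h_0<h_1<h_2<h$ and $N=\lceil e^{mh_2}\rceil$, and let $C_1,\ldots,C_N$ be independent copies of $C$. Split $f_C$ according to whether it exceeds $e^{mh_1}$, and bound the variance of the bounded part. This gives
\[
E\Bigl\|N^{-1}\sum_jf_{C_j}-Ef_C\Bigr\|_{L^1(\lambda)}
\le2P\{f_C(W)>e^{mh_1}\}+(e^{mh_1}/N)^{1/2}\to0 .
\]
We can thus fix $C_1,\ldots,C_N$ so that the law $\kappa$ with density $N^{-1}\sum_jf_{C_j}$ satisfies
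\[
\epsilon:=\sum_w\{\lambda(w)-\kappa(w)\}_+\to0 .
\]
A \emph{regular block} is obtained by choosing $j$ uniformly, drawing $c$ from its law given $C=C_j$, and taking $(G^{\theta c_i})_{i\le m}$. Its signs have law $\kappa$.

\emph{Step 3: making the outputs equal.} For each $w\in\{-1,1\}^m$, fix a perfect matching in which at most one pair has unequal signs. Let the block $B_w$ assign $G^0$ to both members of that pair, if there is one, and $G^{w_i}$ to every other index $i$. This block consists of twins and produces the signs $w$ with probability at least $1/4$.

Now use a regular block with probability $1/(1+4\epsilon)$, and use $B_w$ with probability $4\{\lambda(w)-\kappa(w)\}_+/(1+4\epsilon)$. Then, with probability $1/2$, replace every $G^x$ in the block by $G^{-x}$. This makes the mean distributions uniform. The resulting law $\kappa'$ of the signs satisfies $\kappa'\ge\lambda/(1+4\epsilon)$ pointwise.

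Define a second random block as follows. With probability $1/(1+4\epsilon)$ it is $(G^0,\ldots,G^0)$. Otherwise it is $(G^{w_i})_{i\le m}$, with $w$ drawn from the normalized remainder $\kappa'-\lambda/(1+4\epsilon)$. Its signs also have law $\kappa'$.

\emph{Step 4: the patterns.} Concatenating independent copies of either block and shifting uniformly gives patterns $\Lambda$ and $\Lambda'$ with the same output. We have $V(\Lambda)\le(1-\theta^2)/4+\epsilon$ and $V(\Lambda')\ge1/4-\epsilon$, so
\[
V^*(\Lambda)-V(\Lambda)\ge\theta^2/4-2\epsilon .
\]
Record for each block of $\Lambda$ whether it is regular, its index $j$ or $w$, and whether it was reflected. This record has entropy at most $\log N+(2+4\epsilon m)\log2=m\{h_2+o(1)\}$. It determines the matching in case (a) and all the distributions in case (b). The relevant entropy rate is therefore below $h$ for large $m$.

For the last assertion, insert one extra $G^0$ after each block in case (b), independently with probability $1/2$, and take the stationary versions of both sequences. This changes the bounds on the loss and on the entropy rate by $o(1)$. The record of the current block, the insertion indicator and the position in the block form a finite irreducible aperiodic Markov chain. This chain determines $G_i$ and has entropy rate below $h$. Such a chain is isomorphic to an i.i.d.\ sequence \citep{FO}, and an i.i.d.\ sequence is a factor of every ergodic automorphism of larger entropy \citep{Si}. Hence the pattern has the form $G_i=g(S^i\omega)$.
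\end{proof}

\begin{proof}[Proof of Proposition~\ref{spec}]
Let $\mathrm{Id}$ denote the identity matrix. If $\Lambda'$ has the same output as $\Lambda$, then
\begin{align*}
\cov(Y_1,\ldots,Y_m)&=V(\Lambda)\mathrm{Id}+\cov(p_1,\ldots,p_m)\\
&=V(\Lambda')\mathrm{Id}+\cov(p_1',\ldots,p_m').
\end{align*}
Taking smallest eigenvalues gives $V(\Lambda')\le V(\Lambda)+s(\Lambda)$.

The matrix $\widehat\Gamma$ is an expectation under $\widehat\nu$. Let $\Gamma_n$ be the same expectation under $\nu_n$. By Lemma~\ref{words}, the two differ by $O_P(kn^{-1/4})=o_P(1/k)$ in operator norm. The matrix $\Gamma_n-V_n\mathrm{Id}$ is the second moment matrix of $(F_{n,J+j}(q_n)-\tau)_{j\le k}$, so $\lambda_{\min}(\Gamma_n)\ge V_n$.

Under Assumption~\ref{ass}, the leading $m\times m$ block of $\Gamma_n$ converges to $\cov(Y_1,\ldots,Y_m)$ for each $m$. Hence $\limsup_n\lambda_{\min}(\Gamma_n)\le V(\Lambda)+s(\Lambda)$. This proves the analogue of Proposition~\ref{est}, and the proof of Theorem~\ref{upper} applies unchanged.
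\end{proof}

\begin{proof}[Proof of \eqref{markov}]
We have $p_i=\tau+b\omega_i$, where $b^2=\tau(1-\tau)-V$. Evaluating the covariance matrix at the vector of alternating signs gives
\[
s\le b^2\sum_{j\in\Z}(-\rho)^{|j|}=b^2\,\frac{1-\rho}{1+\rho}=\frac{b^2}{\bar m-1}.
\]
For the lower bound, we split each transition into two equal steps, as in the binary example of \citet{Wy}. Extend $(\omega_i)$ to a symmetric Markov chain on $\frac12\Z$ with one-step correlation $\rho^{1/2}$. Given $\mathcal H=(\omega_{i+1/2})_{i\in\Z}$, the $\omega_i$, $i\in\Z$, are independent with means
\[
M_i=\frac{\rho^{1/2}}{1+\rho}\,(\omega_{i-1/2}+\omega_{i+1/2}),\qquad EM_i^2=\frac{2\rho}{1+\rho}.
\]
The pattern $G_i'=E(G_i\mid\mathcal H)$ therefore has the same output. Its variance is
\[
\tau(1-\tau)-b^2EM_0^2=V+\frac{b^2}{\bar m-1}.
\]
Together with $V^*\le V+s$, this proves \eqref{markov}.
\end{proof}

\end{document}
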